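# Binding order determines the precision of Hyper-Dimensional Computing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fixed-precision Hyper-Dimensional Computing (HDC) has been justified by assuming that class-vector elements are normal. This work removes the assumption and determines what precision costs on arbitrary data. For the standard $n$-gram encoder in dimension $d$, preserving cosine similarity takes $\min\{\kappa n,\frac12\log_2 d\}+O(\sqrt n)$ integer bits per element in the worst case, where $\kappa=0.526\ldots$. Fewer bits can be paid for with dimension, and the exact exponent of this trade-off is found over all transformations of the class vector. Each bit halves the dimension overhead until about $n/2$ bits, and binary vectors cost exactly $2^n$. The lower bound extends to all orthogonal bindings that act on blocks of $b$ elements, and it is attained for every $b$. Finally, letter-dependent rotations are proven to make the precision independent of $n$.**

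***Index Terms*—hyper-dimensional computing, quantization, Rademacher chaos, Khintchine inequality, lower bounds**

## I. Introduction

HDC represents symbols by random vectors, binds them into compound symbols, and adds the compounds to form a class vector [2]. In the standard sequence encoder [3], each letter $a$ has a random item vector $v_a\in\{\pm1\}^d$. Let $p$ be the histogram of training $n$-grams, scaled to unit Euclidean length. Up to scale, the class vector is

$$X_p[i]=\sum_{w}p(w)\prod_{j=1}^n v_{w_j}[i+j],\tag{1}$$

with indices modulo $d\ge n$. A test histogram $q$ is encoded in the same way and compared with $X_p$ by the cosine similarity $\mathrm{d_{cos}}$.

Datta and Rabaey [1] asked how few bits per element a class vector needs. Assuming independent normal elements, they showed that saturation and normalization achieve a fixed error with $\frac12\log_2d+O(1)$ bits. They left other distributions open. Their motivation raises a second question: can bits that are given up be bought back with dimension, and at what rate?

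Neither question can be answered from normality. Once the item vectors are fixed, an element of a random training $n$-gram has a nonzero mean. This mean dominates the sum as the data set grows, and the central limit theorem describes only the fluctuation around it. The mean is a degree-$n$ polynomial in random signs, called a Rademacher chaos. For independent uniform letters from a large alphabet, it is distributed like a *product* of $n$ normal variables. A good fit in the central range at small $n$, as reported in [1], does not control the tails that carry the norm.

The results cover the following family of architectures.

**Local Encoder.** The $d$ elements are split into blocks of $b$. One block of the vector for $w$ is
$$\chi_w=U_{n,w_n}\cdots U_{1,w_1}e,$$
where $e\in\mathbb R^b$ is fixed and $|e|^2=b$. The $U_{j,a}$ are independent random orthogonal matrices of mean zero, with laws depending only on $j$. Each block has its own family of matrices. The families have the same law, and each is independent of every other one, with at most $2n-1$ exceptions. The encoder is *spherical* if $U_{j,a}x$ is uniform on the unit sphere for every unit vector $x$. ■

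Encoder (1) is spherical with $b=1$. Phasor binding [4] is spherical with $b=2$, and uniform orthogonal matrices give a block form of matrix binding [5].

Earlier HDC theory bounds the dimension needed for decoding [6], [7], and [7] also treats sums of bindings as polynomials in signs. Phasor precision is studied experimentally in [8]. Integer weights for uniformly random test vectors [9] and working memory during training [10] are different problems. With independent elements, (1) is the random feature map of [11], whose dimension is known to grow exponentially in $n$ [12]. To my knowledge, neither the precision these encoders require nor its exchange rate with dimension was known.

## II. Analysis

A vector has *range* $L$ if its elements lie in $\{-L,\dots,L\}$, so that it takes $M=\lceil\log_2(2L+1)\rceil$ bits per element. All worst cases are over finite alphabets and nonnegative unit histograms. Put

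$$\mu_r=\mathbb E(\chi^2_b/b)^{r/2},\qquad 
a_r=\begin{cases}\min\{\mu_r,\,2^{r/2-1}\}&b=1,\\ \mu_r&b\ge2,\end{cases}\qquad 
\kappa_b=\frac{d}{dr}\log_2\mu_r\Big|_{r=2},$$

where $\chi_b^2$ is a chi-squared variable. In particular $\kappa_1=(2-\gamma-\ln2)/(2\ln 2)$, with $\gamma$ Euler's constant.

The first guarantee is that of [1], required for all test vectors at once.

**Accuracy.** $Y$ is $\epsilon$-accurate for $X$ if $|\mathrm{d_{cos}}(u,X)-\mathrm{d_{cos}}(u,Y)|\le\epsilon$ for every $u$. ■

For spherical encoders and fixed small $\epsilon$, Theorem 2 shows that the necessary and sufficient precision is

$$M=\min\{\kappa_bn,\ \tfrac12\log_2d\}+O(\sqrt n).$$

Saturation and normalization attain this, and the size of the data set plays no role. For fixed $n$ and large $d$, the answer is instead $\log_2\frac1\epsilon+\frac n2\log_2\ln\frac1\epsilon+O(1)$.

With fewer bits, one can still hope to preserve all similarities up to a common factor.

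**Faithfulness.** A transformation produces a vector $Y$ in each dimension $d$. It may use $p$, the whole item memory and fresh randomness. It is faithful with *gain* $\alpha>0$ if, for every test histogram $q$, $\mathrm{d_{cos}}(X_q,Y)\to\alpha\,p\cdot q$ in probability as $d\to\infty$. ■

The untransformed vector has gain 1. The similarity of any nonzero $Y$ to an unrelated random bipolar vector has variance exactly $1/d$. A transformation of gain $\alpha$ therefore needs $\alpha^{-2}$ times the dimension to stand equally far above this noise. Define the *dimension overhead*

$$D(n,L)=\sup_p\ \inf\{\alpha^{-2}:\text{some transformation of range }L\text{ is faithful with gain }\alpha\}.$$

The main result, Theorem 1, is that for spherical encoders and fixed $b$,

$$D(n,L)=e^{O(\sqrt n)}\,\Phi(n,L),\qquad \Phi(n,L)=\max_{1\le r\le2}L^{r-2}a_r^{-n}.\tag{2}$$

No other local encoder with the same $b$ has a better exponent. For encoder (1), $\Phi=2^{n/2}/L$ whenever $L\le2^{0.49n}$. Table I lists other cases.

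| Binding | $b$ | Bits per bound letter, $\kappa_b$ | $\Phi(n,1)$ |
|---|---|---|---|
| Bipolar | 1 | 0.526 | $1.414^n$ |
| Phasor | 2 | 0.305 | $1.128^n$ |
| Unit quaternion | 4 | 0.166 | $1.064^n$ |

TABLE I. Precision at which the overhead stops being exponential, and the overhead of ternary vectors.

The optimal exponent is reached by thresholding and saturation, provided the counts are changed first.

**Reweighted Saturation.** Let $\tau(x)=\operatorname{sign}(x)\min\{(|x|-1)_+,L\}$, and take $\lambda$ from Theorem 1.

1) Find real weights $q$ for which the expected inner product of $\tau(X_q)$ with the vector of each $n$-gram $w$ is $d\lambda p(w)$.
2) Form $X_q$ and apply $\tau$ to each element.
3) Round each element at random to an adjacent integer, preserving its mean. ■

Since $\lambda$ is the same for all classes, inference needs no divider. Retraining before quantization is used empirically in [16], and matching linear measurements by clipping appears in [9] and [17]. The new step is the sharp bound on its cost (Lemma 2). It combines the best Khintchine constants [13], [14] with a step-by-step change of measure of the kind used in adaptive channel discrimination [15].

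Majority voting is not faithful. For counts $(2,1)$ it erases the second $n$-gram in every dimension. Faithful binary vectors do exist, and Corollary 1 shows that their worst-case overhead is exactly $2^n$, which is 8 for trigrams.

The hard data sets are simple: random text together with one often repeated $n$-gram. Theorem 4 shows that every Markov language with positive transition probabilities also forces exponential overhead at fixed range in this mixture. A different number format helps but does not fix the precision, since the best one needs $\log_2n+O(1)$ bits (Theorem 3).

Bounded precision and overhead thus require a less local encoder, with $b=\Omega(n/\log n)$. One known remedy is a dense random rotation of both class and test vectors [19]. The following one keeps all $n$-gram vectors bipolar and uses only XOR and the cyclic shift $\rho$.

**Letter-Dependent Rotation.** For each position $j$ and letter $a$, draw independent uniform $v_{j,a}\in\{\pm1\}^d$ and $s_{j,a}\in\mathbb Z_d$. To encode $w$, start from the all-ones vector and apply $x\leftarrow v_{j,w_j}\odot\rho^{s_{j,w_j}}x$ for $j=1,\dots,n$. ■

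By Theorem 5, once $d$ is a large enough multiple of $n$, every data set needs only the precision of the case $n=1$. The variance calculation is that of the recursive TensorSketch in [12].

## III. Conclusions

The worst-case precision of an HDC class vector is set by the number of symbols bound together and the number of elements that binding mixes. Saturation and normalization are optimal to first order without any assumption on the data. With reweighting, they give the optimal exponent along the whole trade-off with dimension.

The factor $e^{O(\sqrt n)}$ in (2) is large at practical $n$, so (2) identifies an exponent and is not a numerical design rule. Future work could reduce this factor and find an efficient way to compute the reweighting.

## Appendix

On $\mathbb R^d$, inner products and norms are averages: $\langle X,Y\rangle=\frac1d\sum X_iY_i$, $\|X\|_r^r=\frac1d\sum|X_i|^r$, and $\|X\|=\|X\|_2$. The ordinary Euclidean norm is $|\cdot|$. Similarity with the zero vector is 0.

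One block of $X_q$ is $f_q=\sum_wq(w)\chi_w$, and $N_q=|f_q|/\sqrt b$. For distinct words, conditioning on the matrices before their last differing position gives $\mathbb E\,\chi_w\cdot\chi_{w'}=0$. Hence $\mathbb E\,f_p\cdot f_q/b=p\cdot q$.

If a function of one block has second moment $s$, its average over blocks has variance at most $2nbs/d$. All limits as $d\to\infty$ follow from this.

The following sharp Khintchine inequalities are due to [13] for $b=1$ and [14] for $b\ge2$. If $\theta_i$ are independent and uniform on the unit sphere of $\mathbb R^b$, and $\sum c_i^2=1$, then

$$\mathbb E\Big|\sum c_i\theta_i\Big|^r\ge a_r\quad(1\le r\le2),\qquad \mathbb E\Big|\sum c_i\theta_i\Big|^r\le\mu_r\quad(r\ge2).\tag{3}$$

For $b=1$, $a_r=2^{r/2-1}$ on $[1,r_0]$, where $r_0=1.847\ldots$.

**Lemma 1 (Moments).**

(a) For a spherical encoder and a real unit vector $q$, $N_q=R_1\cdots R_n$, where $R_j\ge0$ depends on positions $1,\dots,j$. Given the earlier positions, $\mathbb ER_j^2=1$, $\mathbb ER_j^r\ge a_r$ for $1\le r\le2$, and $\mathbb ER_j^r\le\mu_r$ for $r\ge2$.

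(b) Let $q^{k,A}$ be uniform on the words whose first $k$ letters range over $A$ letters and whose other letters are fixed. For any local encoder and $1\le r\le 2$, $\lim_{A\to\infty}\mathbb EN_{q^{k,A}}^r\le\mu_r^k$. For $b=1$, $\mathbb EN_{q^{n,2}}^r=2^{(r/2-1)n}$.

*Proof.* (a) This is the usual iteration of (3). Put $y_0(w)=q(w)e/\sqrt b$. For a suffix $u$ of length $n-j$, put
$$y_j(u)=\sum_aU_{j,a}\,y_{j-1}(au),\qquad Z_j=\sum_u|y_j(u)|^2 .$$
Then $Z_0=1$ and $Z_n=N_q^2$. Set $R_j^2=Z_j/Z_{j-1}$, or $R_j=1$ if $Z_{j-1}=0$.

Given the past, $y_j(u)$ is a sum of independent spherical vectors with second moment $z(u)=\sum_a|y_{j-1}(au)|^2$. Also, $R_j^2$ is the convex combination of the variables $|y_j(u)|^2/z(u)$ with weights $z(u)/Z_{j-1}$. Apply Jensen's inequality to $x^{r/2}$, and then (3).

(b) Here $N=|B_k\cdots B_1e|/\sqrt b$ with $B_j=A^{-1/2}\sum_aU_{j,a}$. The $B_j$ converge in law to independent centered Gaussian matrices. Moments of order $r<2$ converge because $\mathbb EN^2=1$.

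In the limit, for a fixed unit $x$, $|B_jx|^2$ has the law of $\sum_{i\le b}t_iG_i^2$, with independent standard normal $G_i$ and $\sum t_i=1$. Its moment of order $r/2$ is concave and symmetric in $t$, hence at most $\mu_r$. Condition successively. For $b=1$ and $A=2$, each $|B_j|$ is $0$ or $\sqrt2$ with equal probability. ■

Moment bounds alone do not place any mass near the saturation level, and the law of $R_j$ may depend on the past. The next lemma handles both difficulties.

**Lemma 2 (Saturated moments).** For a spherical encoder, a real unit vector $q$ and $L\ge1$,

$$\mathbb E\Big[\min\{N_q^2,LN_q\}\,\mathbf 1_{N_q\ge e^{-4\sqrt n}}\Big]\ge\frac{e^{-4\sqrt n}}{2\,\Phi(n,L)} .$$

*Proof.* Put $s=\frac1n\ln L$ and $c=-\frac1n\ln\Phi=\min_{1\le r\le2}\{(2-r)s+\ln a_r\}$. Given the positions before $j$, let $r_j$ be the smallest minimizer on $[1,2]$ of
$$\varphi_j(r)=(2-r)s+\ln\mathbb E[R_j^r\mid\text{past}].$$
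Lemma 1 gives $\varphi_j(r_j)\ge c$.

Define a law $\nu$ by drawing position $j$, given the past, with density $h_j=R_j^{r_j}/\mathbb E[R_j^{r_j}\mid\text{past}]$. Let $\ell_j=\ln R_j$. Its conditional mean under $\nu$ is $m_j=s+\varphi_j'(r_j)$. Minimality gives
$$r_j<2\ \Rightarrow\ m_j\ge s,\qquad r_j>1\ \Rightarrow\ m_j\le s .$$
If $r_j=2$, then $m_j=\mathbb E[R_j^2\ln R_j\mid\text{past}]\ge0$ by Jensen's inequality. Thus $m_j\ge0$ always. Moreover, both
$$\ell_j'=\ln(R_j^2/h_j)=\varphi_j(r_j)+(2-r_j)(\ell_j-s),$$
$$\ell_j''=\ln(e^sR_j/h_j)=\varphi_j(r_j)+(r_j-1)(s-\ell_j)$$
have conditional mean at least $c$ under $\nu$.

For $1\le r\le2$ we have $x^r\ln^2x\le(4+x^4)/e^2$. Conditionally, $\mathbb ER_j^4\le3$ and $\mathbb ER_j^r\ge a_1^r\ge\frac12$. So $\ell_j,\ell_j',\ell_j''$ each have conditional variance at most 2 under $\nu$. Apply Chebyshev's inequality to the three martingales. With $\nu$-probability at least $5/8$,
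$$\sum\ell_j\ge-4\sqrt n,\qquad\sum\ell_j'\ge nc-4\sqrt n,\qquad\sum\ell_j''\ge nc-4\sqrt n .$$
The expectation in the lemma equals
$$\mathbb E_\nu\Big[\min\{e^{\sum\ell_j'},e^{\sum\ell_j''}\}\,\mathbf 1_{\sum\ell_j\ge-4\sqrt n}\Big]\ge\tfrac12e^{nc-4\sqrt n}.\quad■$$

**Lemma 3 (Integer vectors).** Let $Y$ have range $L$. Let $\|V\|=1$ and $\max|V_i|\le\sqrt b$. If $\mathrm{d_{cos}}(V,Y)$ and $\mathrm{d_{cos}}(W,Y)$ are both at least $\beta>0$, then for $1\le r\le2$,
$$\beta^2\le(\sqrt b\,L)^{2-r}\,(\|W\|_r/\|W\|)^r .$$

*Proof.* Integers satisfy $|y|\le y^2$. So $\beta\|Y\|\le\sqrt b\,\|Y\|_1\le\sqrt b\,\|Y\|^2$, which gives $\|Y\|\ge\beta/\sqrt b$. By Hölder's inequality,
$$\beta\|W\|\|Y\|\le\|W\|_r\,L^{(2-r)/r}\|Y\|^{2(r-1)/r}.$$
Hence $\beta^r\|Y\|^{2-r}\le L^{2-r}(\|W\|_r/\|W\|)^r$. Combine the two bounds. ■

**Theorem 1 (Precision against dimension).** For all $n,L\ge1$, every local encoder satisfies
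$$D(n,L)\ge\Phi(n,L)/(2\sqrt b).$$
Every spherical encoder satisfies
$$D(n,L)\le40\,b\,e^{8\sqrt n}\,\Phi(n,L),$$
and Reweighted Saturation achieves this bound.

*Proof. Lower bound.* Take a histogram $q_1$, a single word $q_0$ outside its support, and $p=(q_0+q_1)/\sqrt2$. A faithful $Y$ has limiting similarity $\alpha/\sqrt2$ with both $V=X_{q_0}$ and $W=X_{q_1}$. Every block of $V$ has length $\sqrt b$, so Lemma 3 applies. Also $\|W\|\to1$, and $\lim\|W\|_r^r\le\mathbb EN_{q_1}^r$ by Jensen's inequality within a block. Therefore
$$\alpha^2\le2\sqrt b\,L^{2-r}\,\mathbb EN_{q_1}^r.\tag{4}$$
By Lemma 1(b), the infimum of the last factor over $q_1$ is at most $a_r^n$. Optimize over $r$.

*Upper bound.* Put $t=2e^{4\sqrt n}$, $\lambda=1/(10bt\Phi)$ and $H(x)=\int_0^x\tau$. On real weight vectors $q$, define
$$Q(q)=\lambda\,p\cdot q-\mathbb E\,\frac1b\sum_{i\le b}H(f_q[i]).$$
The function $H$ is nonnegative and nondecreasing in $|x|$. For $|x|\ge2$ it is at least $\frac18\min\{x^2,L|x|\}$. Some element of $f_q$ has magnitude at least $N_q$. So for every unit $q$, Lemma 2 gives
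$$\mathbb E\,\frac1b\sum_iH(tf_q[i])\ge\frac{t}{8b}\cdot\frac{e^{-4\sqrt n}}{2\Phi}=\frac1{8b\Phi}>\lambda t .$$
Thus $Q<0$ on the sphere of radius $t$, while $Q(0)=0$. Hence $Q$ has a stationary point $q$ with $|q|<t$. At that point,
$$\mathbb E\,\tau(f_q)\cdot\chi_w/b=\lambda p(w)\quad\text{for every }w.\tag{5}$$

Let $Y$ be the unbiased rounding of $\tau(X_q)$. It has range $L$, and by (5), $\langle X_{q'},Y\rangle\to\lambda\,p\cdot q'$ for every $q'$. Rounding a number $y$ adds variance at most $|y|$, and $\tau(x)^2+|\tau(x)|\le x\tau(x)$. Using (5) again,
$$\lim\|Y\|^2\le\mathbb E\,f_q\cdot\tau(f_q)/b=\lambda\,p\cdot q\le\lambda t .$$
So $Y$ is faithful, and $\alpha^{-2}=\lim\|Y\|^2/\lambda^2\le t/\lambda=40be^{8\sqrt n}\Phi$. ■

**Corollary 1.**

(a) $\Phi(n,L)=1$ exactly when $L\ge2^{\kappa_bn}$. If $b=1$ and $L\le2^{0.49n}$, then $\Phi=2^{n/2}/L$.

(b) Local encoders with bounded $L$ and bounded $D(n,L)$ have $b=\Omega(n/\log n)$.

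(c) For $b=1$ and $Y$ restricted to $\{\pm1\}^d$, the overhead is exactly $2^n$.

*Proof.* (a) The function $\log_2\mu_r$ is convex and vanishes at 2, and $\kappa_1>\frac12$. So $-\log_2a_r\le\kappa_b(2-r)$, with equality to first order at $r=2$. This proves the first claim.

For the second, $r=1$ gives $2^{n/2}/L$. It is the best choice if $0.49(r-1)-\log_2a_r\le\frac12$ throughout $[1,2]$. This is immediate for $r\le r_0$. For larger $r$, the left side is at most $0.49+(\kappa_1-0.49)(2-r_0)<\frac12$.

(b) Stirling's formula gives $-\ln\mu_1\ge c/b$ for an absolute $c>0$. Taking $r=1$ in Theorem 1 gives $cn/b\le\ln(2\sqrt b\,LD)$.

(c) For $p=q^{n,2}$ and binary $Y$, $\mathrm{d_{cos}}(X_p,Y)\le\|X_p\|_1/\|X_p\|\to2^{-n/2}$.

Conversely, fix any $p$. Lemma 1(a) gives $\mathbb E|f_q|\ge2^{-n/2}|q|$. So the functional $f_q\mapsto2^{-n/2}p\cdot q$ has norm at most 1 on a subspace of $L^1$. By the Hahn–Banach theorem it equals $\mathbb E\,hf_q$ for a function $h$ of the block's signs with $|h|\le1$. Draw each $Y_i=\pm1$ with mean $h$. The gain is $2^{-n/2}$. ■

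The next truncation argument is familiar from importance sampling [18].

**Lemma 4 (Norm).** If $|q|=1$ and $\mathbb E[N_q^2\mathbf 1_{N_q>S}]\le\eta$, then
$$\Pr\big[\,|\|X_q\|^2-1|>\tfrac12\,\big]\le4\eta+32nbS^2/d .$$

*Proof.* Assume $\eta\le\frac14$, since otherwise there is nothing to prove. The block average of $N_q^2\mathbf 1_{N_q\le S}$ has mean in $[1-\eta,1]$ and variance at most $2nbS^2/d$. It is within $\frac14$ of its mean except with probability $32nbS^2/d$. The remaining part of $\|X_q\|^2$ exceeds $\frac14$ with probability at most $4\eta$. ■

**Theorem 2 (Saturation and normalization).** Take a spherical encoder, $0<\epsilon\le\frac1{10}$ and $0<\delta\le\frac12$. Let $L^*$ be the least $L$ such that, for every $p$, with probability at least $1-\delta$ some vector of range $L$ is $\epsilon$-accurate for $X_p$.

(a) For fixed $b,\epsilon,\delta$, uniformly in $d$,
$$\log_2L^*=\min\{\kappa_bn,\tfrac12\log_2d\}+O(\sqrt n).$$

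(b) For fixed $b,n,\delta$, as $\epsilon\to0$,
$$\sup_d\log_2L^*=\log_2\tfrac1\epsilon+\tfrac n2\log_2\ln\tfrac1\epsilon+O(1).$$

*Proof.* For nonzero vectors, accuracy means $\big\|X/\|X\|-Y/\|Y\|\big\|\le\epsilon$. This holds if $\|X-TY\|\le\epsilon\|X\|/2$ for some $T>0$.

*Upper bounds.* Put $\eta=\epsilon^2\delta/40$. For $r>2$ put
$$S=(\mu_r^n/\eta)^{1/(r-2)},\qquad d_0=64nbS^2/\delta .$$
Lemma 1(a) gives $\mathbb E[N_p^2\mathbf 1_{N_p>S}]\le\eta$.

Suppose $d\ge d_0$. Take $T=\epsilon/2$ and $L=\lceil\sqrt bS/T\rceil$. Round $X_p/T$ to the nearest integers and saturate at $L$. Only blocks with $N_p>S$ are affected by saturation, so $\|X_p-TY\|^2$ is at most $\epsilon^2/16$ plus the block average of $N_p^2\mathbf 1_{N_p>S}$. By Markov's inequality and Lemma 4,
$$\|X_p-TY\|^2\le\epsilon^2/8\quad\text{and}\quad\tfrac12\le\|X_p\|^2\le\tfrac32,$$
except with probability $16\eta/\epsilon^2+4\eta+\delta/2\le\delta$.

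In any dimension, rounding with $T=\max|X_i|/L$ shows that $L=\lceil\sqrt d/\epsilon\rceil$ suffices. Hence $L^*\le\lceil\min\{\sqrt d,\sqrt{d_0}\}/\epsilon\rceil$. For (a), the choice $r=2+n^{-1/2}$ gives $S=2^{\kappa_bn+O(\sqrt n)}$. For (b), the choice $r=2+\ln(1/\eta)$ gives $S=O(\ln^{n/2}(1/\epsilon))$, since $\mu_r^{1/r}=O(\sqrt r)$.

*Lower bound in (a).* Let $C$ be a large constant. Take the largest $k\le n$ with $\kappa_bk+C\sqrt n\le\frac12\log_2d$. If no $k\ge1$ qualifies, the claim is trivial.

Put $r=2-n^{-1/2}$ and $q_1=q^{k,A}$, with $A$ so large that $\mathbb EN_{q_1}^r\le2\mu_r^k$. Define $p,V,W$ as in Theorem 1. Only $k$ factors in Lemma 1(a) differ from 1, so Lemma 4 applies to $W$ with $\eta=0.01$ and $S=2^{\kappa_bk+O(\sqrt n)}$. Together with Chebyshev's and Markov's inequalities, it shows that for large $C$, with probability at least $0.7$,
$$\tfrac12\le\|W\|^2\le\tfrac32,\qquad|\langle V,W\rangle|\le\tfrac1{20},\qquad\|W\|_r^r\le20\mu_r^k .$$

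On this event, $X_p$ has similarity at least $\frac12$ with both $V$ and $W$. Since $\delta\le\frac12$, some outcome in it admits an accurate $Y$ of range $L^*$. Lemma 3 with $\beta=0.4$ gives $0.16\le40(\sqrt bL^*)^{2-r}\mu_r^k$. Therefore $\log_2L^*\ge\kappa_bk-O(\sqrt n)$.

*Lower bound in (b).* Suppose range $L$ works for all $d$. Take $p=(q^{1,A}+q^{n,A})/\sqrt2$, with the two parts on disjoint letters. Let $d\to\infty$ and then $A\to\infty$. As in Lemma 1(b), the empirical law of the elements converges, with its second moment, to that of
$$F=(G+G'\zeta_1\cdots\zeta_{n-1})/\sqrt2 .$$
Here $G,G'$ are standard normal, $\zeta_j^2\sim\chi_b^2/b$, and all are independent.

Distance to a set is 1-Lipschitz, so root-mean-square distances converge uniformly over sets. Hence some $T>0$ satisfies
$$\mathbb E\operatorname{dist}(F,T\{-L,\dots,L\})^2\le2\epsilon^2 .$$
Given the product term, $F$ has a unimodal density bounded by $\pi^{-1/2}$. It follows that
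$$\tfrac12\le\Pr[\operatorname{dist}(F,T\mathbb Z)\le2\epsilon]\le4\epsilon(1/T+\pi^{-1/2}),$$
so $T\le16\epsilon$.

Also $\Pr[|F|\ge LT+1]\le2\epsilon^2$. Requiring each of the $n$ factors to be large shows that $\Pr[|F|\ge x]\ge c\exp(-Cx^{2/n})$ for $x\ge1$. Thus $LT=\Omega(\ln^{n/2}(1/\epsilon))$. ■

**Theorem 3 (Any number format).** Let $b=1$, and fix $\epsilon,\delta$ as above. Let $K(n)$ be the least $K$ such that, for every $p$ and all large $d$, with probability at least $1-\delta$ some real vector with at most $K$ distinct values is $\epsilon$-accurate for $X_p$. Then $K(n)=\Theta(n)$.

*Proof.* Take $S=2^{O(n)}$ from Theorem 2. The $O(n)$ values $0$ and $\pm\frac\epsilon8(1+\frac\epsilon8)^k$, $k\ge0$, of magnitude at most $S$ approximate every $|x|\le S$ within $\frac\epsilon8\max\{1,|x|\}$. The upper bound follows as before.

For the lower bound, take $p=n^{-1/2}\sum_{k=1}^nq^{k,A}$ on disjoint letters. The limiting element is $F=n^{-1/2}\sum_kP_k$, where the $P_k$ are independent products of $k$ standard normals. As before, some $K$-point set has mean squared distance at most $2\epsilon^2$ from $F$.

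The values $x$ at distance at least $|x|/2$ from this set contribute at most $8\epsilon^2$ to $\mathbb EF^2=1$. All other values have magnitudes in at most $3K$ dyadic intervals, which must therefore contribute at least $0.9$.

Weighting by $P_k^2$ turns $\ln|P_k|$ into the $k$-th position of a random walk with positive drift. Such a walk visits any interval of fixed length a bounded expected number of times. So $\sum_k\mathbb E[P_k^2\mathbf 1_{y\le|P_k|<2y}]\le C$ for all $y>0$. Summing geometric series gives
$$\sum_k\Pr[|P_k|>y]\le C/y^2,\qquad\sum_k\mathbb E[P_k^4\mathbf 1_{|P_k|\le y}]\le Cy^2 .$$

Truncate each $P_k$ at $y=x\sqrt n$. The truncated version of $F$ has fourth moment at most $3+Cx^2/n$, so $x^2\Pr[|F|\ge x]\le3/x^2+C/n$. Also $\mathbb E|F|\le n^{-1/2}\sum_k(2/\pi)^{k/2}\le C/\sqrt n$. Hence
$$\mathbb E[F^2\mathbf 1_{x\le|F|<2x}]\le\min\{Cx/\sqrt n,\ 12/x^2\}+C/n .$$
Summing over the $3K$ intervals gives $0.9\le O(n^{-1/3})+O(K/n)$. ■

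**Theorem 4 (Markov languages).** Let $b=1$. Let $q$ be proportional to the $n$-gram law of a fixed Markov chain on at least two letters, with positive transition matrix $P$. There is $\theta<1$, depending only on $P$, such that
$$\mathbb EN_q\le\theta^{\lfloor(n-1)/2\rfloor}.$$
By (4), an equal mixture of $q$ and one new $n$-gram has overhead at least $\theta^{-\lfloor(n-1)/2\rfloor}/(2L)$.

*Proof.* Let $y_0$ be the initial law, and put $y_j=y_{j-1}\operatorname{diag}(U_{j,\cdot})P$. Let $P^\circ$ be the entrywise square of $P$. For $j\le n-1$, up to a constant factor, the martingale of Lemma 1 is
$$Z_j=\sum_cy_j(c)^2k_j(c),\qquad k_j=(P^\circ)^{n-j-1}\mathbf 1 .$$
The ratios between entries of $k_j$ are bounded in terms of $P$. So when $y_j\ne0$, the conditional law of $Z_{j+2}/Z_j$ depends continuously on the directions of $y_j$ and $k_{j+2}$, which range over a compact set. This ratio has mean 1.

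The ratio is never constant. If it were, its conditional mean $Z_{j+1}/Z_j$ would be constant too. For $a\ne a'$, the coefficient of $U_{j+1,a}U_{j+1,a'}$ in $Z_{j+1}$ is
$$2y_j(a)y_j(a')\sum_cP(a,c)P(a',c)k_{j+1}(c),$$
so $y_j$ would have only one nonzero entry. Then $y_{j+1}$ has no zero entry, and the same formula shows that $Z_{j+2}$ is not constant.

Strict concavity and compactness now give $\mathbb E[\sqrt{Z_{j+2}}\mid\text{past}]\le\theta\sqrt{Z_j}$. Iterate, using Jensen's inequality for the remaining steps. ■

**Theorem 5 (Letter-dependent rotation).** Let $0<\epsilon,\delta<1$ and $d\ge288n/(\epsilon^2\delta)$. For all unit $p,q$, the score $\langle X_p,X_q\rangle$ has mean $p\cdot q$ and variance at most $4n/d$. Put $S=\sqrt{8\ln(160/(\epsilon^2\delta))}$. With probability at least $1-\delta$, saturation and normalization with range $\lceil2S/\epsilon\rceil$ is $\epsilon$-accurate for $X_p$.

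*Proof.* Write $U_{j,a}=\operatorname{diag}(v_{j,a})\rho^{s_{j,a}}$. Take fixed matrices $y_a$ with $d$ rows and squared Frobenius norms $z_a$, and let $Z=\sum z_a$. The squared Frobenius norm of $\sum_aU_{j,a}y_a$ is
$$Z'=Z+2\sum_i\sum_{a<a'}v_{j,a}[i]\,v_{j,a'}[i]\;y_a[i+s_{j,a}]\cdot y_{a'}[i+s_{j,a'}].$$
The sign products are orthonormal, and the shifts are independent and uniform. Hence
$$\mathbb EZ'=Z,\qquad\operatorname{Var}Z'\le\frac4d\sum_{a<a'}z_az_{a'}\le\frac{2Z^2}d.$$
The same holds for the transposed matrices, which have the same law.

Apply this at positions $1,\dots,n$, with columns indexed by the unread suffixes. It gives $\mathbb E\|X_p\|^2=1$ and
$$\operatorname{Var}\|X_p\|^2\le\omega:=(1+2/d)^n-1\le4n/d$$
for every real unit $p$. Polarization proves the first claim.

Now fix a coordinate $i$. Start from the $i$-th basis vector and apply the transposes at positions $n,\dots,2$. This writes $X_p[i]=\sum_ay_a\cdot v_{1,a}$, where $Z=\sum_a|y_a|^2$ has mean 1 and variance at most $\omega$.

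Given the $y_a$, this element is a sum of independent signs with total variance $Z$. On $Z\le2$, use the Cauchy–Schwarz and Hoeffding inequalities. On $Z>2$, use $Z\le2(Z-1)^2$. The result is
$$\mathbb E\big[X_p[i]^2\mathbf 1_{|X_p[i]|>S}\big]\le5e^{-S^2/8}+2\omega .$$
Round with $T=\epsilon/2$ as in Theorem 2. The failure probability is at most $16(5e^{-S^2/8}+2\omega)/\epsilon^2+4\omega\le\delta$. ■
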